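# Two Budgets Are Better Than Either: Optimal Dynamic Regret under Joint Path and Functional Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic regret of online convex optimization is usually bounded through one of two budgets: the path variation $P$ of the minimizers or the functional variation $V$ of the losses. When both are available, one takes the smaller of the two bounds. We show that with one gradient per round this is polynomially suboptimal, because the two budgets combine through their geometric mean.

For Lipschitz losses, exact subgradients and $V\le P$, the minimax dynamic regret in dimension $d\ge 1+\ln T$ is $\min\{\sqrt{PV},V^{2/3}T^{1/3}\}$, up to a factor polynomial in $d$ and $\ln T$. We obtain the corresponding rate for every order of Hölder smoothness.

For smooth losses whose gradients vanish in the domain, we determine the dimension-free minimax regret up to universal constants, for all budgets and every noise level $\sigma\le1$. It equals $\min\{\sqrt{PS},(VTS)^{1/3}\}$, where $S=\min\{P,V\}+\sigma^2T$. With exact gradients or bounded noise, it is attained by a gradient method that knows neither budget.

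## 1. Introduction

In online convex optimization, a learner picks a point $w_t$ in a convex set $\Omega\subset\mathbb R^d$, pays $f_t(w_t)$, and receives some feedback about the convex loss $f_t$. Its dynamic regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(f_t(w_t)-\min_{w\in\Omega}f_t(w)\Big).$$

Sublinear regret requires a restriction on the losses. Yang, Zhang, Jin and Yi (2016) restrict the **path variation**, and Besbes, Gur and Zeevi (2015) restrict the **functional variation**:

$$V_T^p=\max_{w_t^*\in\arg\min_\Omega f_t}\ \sum_{t<T}\|w_{t+1}^*-w_t^*\|,\qquad V_T^f=\sum_{t<T}\max_{w\in\Omega}|f_{t+1}(w)-f_t(w)|.$$

Neither quantity controls the other. Yang et al. compare them by asking which of the resulting bounds is smaller. We ask for the optimal regret when $V^p_T\le P$ and $V^f_T\le V$ hold together.

With full information, or with gradient noise of constant size, the better of the two separate rates is optimal. With accurate gradients it is not. For example, take $P=\sqrt T$ and $V=1$. In high dimension, the path budget alone permits regret $T^{1/2}$ and the functional budget alone permits regret $T^{1/3}$. Under both budgets the optimal regret is $T^{1/4}$.

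**Table 1.** Orders of dynamic regret. Every entry in the third column has a matching lower bound. † means $V\le P$ and $d\ge1+\ln T$, up to a factor $d^2\ln^4T$. \* means that gradients vanish somewhere in $\Omega$; these rates are dimension-free and tight for large $d$. Here $S=\min\{P,V\}+\sigma^2T$.

| Loss | Feedback | This paper | Yang et al. | Besbes et al. |
|---|---|---|---|---|
| Lipschitz | True gradient | $\min\{\sqrt{PV},V^{2/3}T^{1/3}\}$ † | $\sqrt{PT}$ | $V^{1/3}T^{2/3}$ |
| Smooth | True gradient | $\min\{P^{1/3}V^{2/3},V^{3/4}T^{1/4}\}$ † | $\sqrt{PT}$ | $V^{1/3}T^{2/3}$ |
| Smooth\* | True gradient | $\min\{P,\sqrt{PV},V^{2/3}T^{1/3}\}$ | $P$ | $V^{1/3}T^{2/3}$ |
| Smooth\* | Noise level $\sigma$ | $\min\{\sqrt{PS},(VTS)^{1/3}\}$ | $\sqrt{PT}$ | $V^{1/3}T^{2/3}$ |

Our contributions are the following.

- For Lipschitz losses and every integer $m\ge1$, we give a policy with regret of order $d^2\ln^4T\,(mV+P/m)$. It sees one subgradient per round and no loss values. Smoothness improves $P/m$ to $P/m^2$.
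- We show that this trade-off is optimal, even for randomized learners that also see loss values. In particular, true gradients cannot reproduce the full-information rate $\min\{P,V\}$.
- For the smooth class of Yang et al., we prove one formula that covers true and noisy gradients, with matching bounds and no logarithmic factors. Their $O(P)$ bound is improvable whenever $V\ll P$.

Several earlier results involve more than one variation. Jadbabaie et al. (2015) obtain, up to logarithms, $\min\{\sqrt{PD_T},(VTD_T)^{1/3}\}$. Here $D_T$ is one plus the cumulative squared error of gradient predictions along the learner's own trajectory. Our formula for smooth losses has this shape, and the new step is to control the trajectory-dependent quantity by the budgets. In terms of the gradient variation $V^g_T$, the bound of Zhao et al. (2024) for smooth losses is $O(\sqrt{(1+P+V_T^g)(1+P)})$, which is never below order $P$. Zhao and Zhang (2021) attain $O(\min\{P,V\})$ using strong convexity and several gradients per round.

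For nonsmooth losses, low-regret cutting-plane methods handle a fixed minimizer (Gollapudi et al., 2021; Cai et al., 2026; Gupta et al., 2026). Restarting the small-loss algorithm of Sakaue (2026) gives dynamic regret $O(d^{1/4}\sqrt{VT})$. Paes Leme et al. (2021) track a moving target on a line. Sellke (2020) notes that his algorithm for chasing convex functions works from values and gradients. To bound regret in that way one would need the gaps $f_t(w_t)-\min f_t$, which our learner does not observe.

## 2. Optimal Dynamic Regret with True Gradient

### 2.1 Preliminaries and the Full-Information Benchmark

Throughout, $\Omega$ is compact and convex with Euclidean diameter at most $1$, $T\ge2$, and $1\le P,V\le T$. The losses are fixed before play, and policies may be randomized. We write $\mathcal V(P,V)$ for the sequences with $V_T^p\le P$ and $V^f_T\le V$. In bounds, $c$ and $C$ denote positive universal constants.

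Let $h_t=f_t-\min_\Omega f_t$ and $\|h\|_\Omega=\max_\Omega|h|$. Then

$$R_T=\mathbb E\sum_t h_t(w_t),\qquad \sum_{t<T}\|h_{t+1}-h_t\|_\Omega\le2V_T^f. \tag{1}$$

**Assumption 1.** Each $f_t$ is convex on $\mathbb R^d$. For some $\nu\in[0,1]$ and all $w,w'\in\Omega$, $g\in\partial f_t(w)$, $g'\in\partial f_t(w')$,

$$\|g\|\le1,\qquad\|g-g'\|\le2\|w-w'\|^\nu .$$

With the convention $0^0=1$, the case $\nu=0$ is the Lipschitz class. The case $\nu=1$ is the smooth class.

Our upper bounds hold for every fixed sequence $u_1,\dots,u_T\in\Omega$, through the quantities

$$Q=1+\sum_{t<T}\|u_{t+1}-u_t\|,\qquad H=\sum_t h_t(u_t).$$

**Lemma 1.** *For losses in $\mathcal V(P,V)$ there is a sequence with $H=0$ and $Q\le2P$. For every integer $b\ge1$ there is also one with $H\le2bV$ and $Q\le\lceil T/b\rceil$.*

*Proof.* For the first claim, take the minimizers. For the second, split time into blocks of length $b$ and use a minimizer of the first loss of each block. Then $h_t(u_t)$ is at most the variation of $h$ within the block, and (1) applies. ∎

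The next statement is essentially known (Jadbabaie et al., 2015; Yang et al., 2016).

**Proposition 2.** *With full information, the minimax regret over $\mathcal V(P,V)$ on a ball of diameter $1$ is $\Theta(\min\{P,V\})$.*

*Proof.* Playing the previous minimizer costs at most $1+\min\{P,2V\}$. Conversely, use $f_t(w)=\frac12\|w\mp e_1/2\|^2$ with independent fair signs for $\lfloor\min\{P,V\}\rfloor$ rounds, and then keep the loss fixed. Both budgets are respected, and each of these rounds costs at least $1/8$ in expectation. ∎

These quadratic losses belong to every class considered in this paper.

### 2.2 A Lower Bound

For $V\le P$, define

$$M_\nu=\min\Big\{(P/V)^{1/(2+\nu)},\ (T/V)^{1/(3+\nu)}\Big\}\ \ge1 .$$

**Theorem 3 (lower bound).** *Let $d\ge2$ and $V\le P$, and let $\Omega$ be a ball of diameter $1$. For every policy that observes $f_t(w_t)$ and $\nabla f_t(w_t)$, there is a sequence in $\mathcal V(P,V)$ satisfying Assumption 1 with*

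$$R_T\ge c\,V M_\nu^{\,1-8/(d-1)} .$$

*In particular, $R_T\ge c\,VM_\nu$ when $d\ge1+\ln T$.*

We build the instance on the unit ball $\mathbb B$ and then replace each loss $f$ by $f(2\,\cdot)/4$. This preserves our assumptions, halves the path variation, and divides the functional variation and the regret by four.

We use the Moreau envelope $F^\mu(w)=\min_y\{F(y)+\|y-w\|^2/(2\mu)\}$. For convex $2$-Lipschitz functions $F,F'$ on $\mathbb R^d$, the following facts are standard.

- **(M1)** $F^\mu$ is convex and $2$-Lipschitz, and its gradient is $1/\mu$-Lipschitz. It has the same minimizers and minimum as $F$.
- **(M2)** $\sup|F^\mu-F'^\mu|\le\sup|F-F'|$.
- **(M3)** If $F\ge A$ with $A$ affine, then $F^\mu\ge A-\mu\|\nabla A\|^2/2$.
- **(M4)** If $F=F'$ on the open ball of radius $3\mu$ about $w$, then $F^\mu=F'^\mu$ near $w$. This holds because the minimizing $y$ is within $2\mu$ of the argument.

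The construction hides steep walls in disjoint spherical caps, as in entropy lower bounds for convex bodies (Dudley, 1974). A weak slope draws the learner to one cap after another.

*Proof of Theorem 3.* If $M_\nu<2$, apply Proposition 2. Otherwise set

$$m=\lfloor M_\nu\rfloor,\quad N=m^2,\quad s=m^{-2},\quad D=\tfrac1{16}m^{-4/(d-1)},\quad\mu=\frac{D}{192m}.$$

A volume argument gives $N$ points in the unit ball of $\mathbb R^{d-1}$ at pairwise distance at least $N^{-1/(d-1)}=4\sqrt D$. Lift them to unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^d$. Put

$$\rho_j(w)=1-\langle\theta_j,w\rangle,\qquad C_j=\{w\in\mathbb B:\rho_j(w)<2D\}.$$

On $\mathbb B$ we have $\|w-\theta_j\|^2\le2\rho_j(w)$, so the caps $C_j$ are disjoint.

*The losses.* A sweep consists of $N$ episodes of $m$ rounds. At the start of each sweep, draw $b_1,\dots,b_N$ independently and uniformly from $[0,D]$. In episode $i$ the loss is $\frac12\mu^\nu F_i^\mu$, where

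$$F_i(w)=W(w)+s\|w-\theta_i\|,\qquad W(w)=\max_j\,(b_j-\rho_j(w))_+ .$$

By (M1), its gradients have norm at most $1$. They differ by at most $\frac12\mu^\nu\min\{4,\|w-w'\|/\mu\}\le2\|w-w'\|^\nu$, so Assumption 1 holds.

Since $\|w-\theta_i\|\ge\rho_i(w)$ and $W\ge(b_i-\rho_i)_+$,

$$F_i-sb_i\ge(1-s)W,\qquad F_i-sb_i\ge s(\rho_i-b_i).$$

The equality $F_i(w)=sb_i$ forces $W(w)=0$ and $\|w-\theta_i\|=b_i\le\rho_i(w)$. It therefore holds exactly at $(1-b_i)\theta_i$, which is the unique minimizer. By (M3), the gap $\gamma_i=F_i^\mu-sb_i\ge0$ satisfies, for all $j$,

$$\gamma_i\ge(1-s)(b_j-\rho_j-\mu/2),\qquad\gamma_i\ge s(\rho_i-b_i-\mu/2). \tag{2}$$

*The cost of one cap.* Fix a sweep and an index $j$. Condition on the learner's random seed and on all depths other than this $b_j$. The *shadow run* is the run in which term $j$ is deleted from $W$ during this sweep. It does not depend on $b_j$. By (M4), the real and shadow runs receive the same feedback at every query with $\rho_j\ge b_j+3\mu$. This includes all queries outside $C_j$.

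Let $z_1,\dots,z_k$ be the values of $\rho_j$ at the first $4m$ shadow queries in $C_j$ during the sweep, or at all of them if there are fewer. Let $z_*=\min\{2D,z_1,\dots,z_k\}$. With probability at least $1-24m\mu/D-1/8=3/4$,

$$|b_j-z_l|>3\mu\ \text{ for all }l,\qquad b_j\notin[z_*-D/8,\ z_*]. \tag{3}$$

Call $j$ *good* if (3) holds and the real run makes at most $4m$ queries in $C_j$ during the sweep. A good index falls into one of two cases.

- Some $z_l$ is smaller than $b_j$. The runs agree up to the first such query, so the real run makes it. By (2), its gap is at least $\frac34\cdot\frac52\mu\ge\mu$.
- Every $z_l$ exceeds $b_j+3\mu$. A further shadow query in $C_j$ would also be made by the real run, so there is none. The runs then agree throughout the sweep, and every query has $\rho_j\ge z_*>b_j+D/8$. By (2), the gaps in episode $j$ sum to at least $msD/16\ge\mu$.

The sweep has $Nm$ queries, so fewer than $N/4$ caps receive more than $4m$ of them. The expected number of good indices is thus at least $N/2$. A round is charged at most twice, once for its cap and once for its episode. Hence a sweep has expected regret at least $N\mu^{1+\nu}/8$.

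*The budgets.* A sweep lasts $m^3$ rounds. After rescaling, and including the transition to the next sweep, it uses path variation at most $m^2$. By (M2), it uses functional variation at most $\frac18\mu^\nu(2sN+D)\le m^{-\nu}$.

Run $K=\lfloor Vm^\nu\rfloor$ sweeps and then keep the loss fixed. The definition of $M_\nu$ gives $Km^3\le T$ and $Km^2\le P$, and clearly $Km^{-\nu}\le V$. The expected regret is at least

$$Km^2\mu^{1+\nu}/32\ \ge\ c\,VmD^{2}\ \ge\ c\,VM_\nu^{\,1-8/(d-1)} .$$

Some fixed realization of the depths attains this bound. ∎

### 2.3 Online Learning with Subgradient Feedback

The lower bound suggests that a new point should be approached in about $m$ small steps. A wall met on the way then costs only a $1/m$ fraction of the distance. Similar caution is used in posted pricing (Kleinberg and Leighton, 2003).

The main difficulty is to keep the total distance explored of order $P$. The learner sees neither the minimizers nor its own suboptimality, so it does not know how far to look. We let a random slope threshold decide, and we charge each exploration to an algorithm for chasing convex functions. Chasing was used for path-length regret bounds by Bubeck et al. (2019). We need the following result.

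**Theorem 4 (Sellke, 2020, Theorem 1.1).** *There is a deterministic online algorithm that starts at $\tilde x_1$, receives convex functions $\psi_e:\mathbb R^d\to[0,\infty)$, and chooses $\tilde x_{e+1}$ after seeing $\psi_e$. For every sequence $(u^e)$ with $u^0=\tilde x_1$, it satisfies*

$$\sum_e\big(\|\tilde x_{e+1}-\tilde x_e\|+\psi_e(\tilde x_{e+1})\big)\le(d+1)\sum_e\big(\|u^e-u^{e-1}\|+\psi_e(u^e)\big).$$

By passing to its affine hull, we may assume that $\Omega$ has nonempty interior. Given an integer $m\ge1$, set

$$\kappa=m^{-(2+\nu)},\quad J=\lceil\log_2T\rceil,\quad n=\lceil3d\ln T\rceil,\quad L=\lceil2m\ln T\rceil+1,\quad\Delta=(J+1)nL .$$

Write $K(x,r)=\{u\in\Omega:\|u-x\|\le r\}$. The policy has two subroutines. The second is the center-of-gravity method with an accuracy certificate, in the sense of Nemirovski, Onn and Rothblum (2010).

> **Walk$(a,c)$.** For $i=1,\dots,L$:
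> 1. Play $y=a+(1+1/m)^{i-L}(c-a)$ and observe a subgradient $g$.
> 2. If $\langle g,c-a\rangle>\kappa\|c-a\|$ or $i=L$, return $(y,g)$.

> **Certify$(a,x,r)$.** Set $K_1=K(x,r)$.
> 1. For $k=1,\dots,n$: let $c_k$ be the centroid of $K_k$, let $(y_k,g_k)=\text{Walk}(a,c_k)$, and set $K_{k+1}=\{u\in K_k:\langle g_k,u-c_k\rangle\le0\}$.
> 2. Choose a probability vector $\lambda$ that maximizes $\min_{K_1}\ell$, where $\ell(u)=\sum_k\lambda_k\langle g_k,u-c_k\rangle$.
> 3. Return $\ell$ and $\bar y=\sum_k\lambda_ky_k$.

> **Algorithm 1.** Start with any $a_1=x_1=\tilde x_1\in\Omega$. Each epoch $e$ lasts $\Delta$ rounds.
> 1. Draw $j\in\{1,\dots,J\}$ with probability $\pi_j\propto2^{-j}$, and set $p=p_j:=2^{-j-1}\kappa$.
> 2. For $r=2^{-J},2^{-J+1},\dots,1$, compute $(\ell_r,\bar y_r)=\text{Certify}(a_e,x_e,r)$. Stop as soon as $r=1$ or $\min_{K(x_e,r/2)}\ell_r\le pr$. Call the final radius $r_e$.
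> 3. Play $a_e$ in the remaining rounds of the epoch, and set $a_{e+1}=\bar y_{r_e}$.
> 4. Let $\ell^-=\ell_{r_e/2}$, or $\ell^-=0$ if $r_e=2^{-J}$. Send $\psi_e(u)=\big(\ell^-(u)_++\operatorname{dist}(u,\Omega)\big)/p$ to the algorithm of Theorem 4, and set $x_{e+1}=\Pi_\Omega[\tilde x_{e+1}]$.

**Theorem 5 (upper bound).** *Under Assumption 1, for every sequence $u_1,\dots,u_T\in\Omega$, Algorithm 1 satisfies*

$$R_T\le C\,d^2\ln^4T\,\Big(m(1+V_T^f)+\frac{Q}{m^{1+\nu}}+H\Big).$$

*If $V\le P$ and $m=\lceil M_\nu\rceil$, then $R_T\le C\,d^2\ln^4T\cdot VM_\nu$ on $\mathcal V(P,V)$.*

The proof uses two lemmas, which are proved in the Appendix. Within an epoch, let $h$ be the function $h_t$ of its first round. Let $v$ be the sum of $\|h_{t+1}-h_t\|_\Omega$ over its rounds.

**Lemma 6.** *The output of Walk$(a,c)$ satisfies $\langle g,c-y\rangle\ge\kappa\|c-y\|$. The regret incurred during the call is at most $7L\big(h(a)+\kappa\|c-a\|+v\big)+1/T$.*

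**Lemma 7.** *Let $(\ell,\bar y)$ be the output of Certify$(a,x,r)$ with $r\le1$. There is a point $\bar c\in K(x,r)$ such that*

$$h(\bar y)+\kappa\|\bar y-\bar c\|+\ell(u)\le h(u)+2v\qquad\text{for all }u\in\Omega. \tag{4}$$

*If $r=1$ or $\min_{K(x,r/2)}\ell\le pr$, then also*

$$\ell(u)\ge-2p\|u-x\|-6/T\qquad\text{for all }u\in\Omega. \tag{5}$$

*Proof of Theorem 5.* Complete the last epoch by repeating $f_T$, with $u_t$ equal to a minimizer of $f_T$. This leaves $H$ and $V_T^f$ unchanged, adds at most $1$ to $Q$, and cannot decrease the regret.

Write $h^e,v_e$ for the quantities $h,v$ of epoch $e$, and put $\omega_e=v_e+1/T$. There are at most $T$ epochs, so $\sum_e\omega_e\le1+2V_T^f$. Define

$$A_e=h^e(a_e)+\kappa\|a_e-x_e\|,\qquad Z_e=\|x_{e+1}-x_e\|+\psi_e(x_{e+1}),$$

$$\varphi_e(q)=\min_{u\in\Omega}\{h^e(u)+q\|u-x_e\|\}.$$

Note that $2p_j\le\kappa\pi_j\le4p_j$.

*Step 1: the regret of an epoch.* There are at most $(J+1)n$ walks, and each target lies within $r_e$ of $x_e$. Each remaining round costs at most $A_e+v_e$. By Lemma 6, the epoch costs at most

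$$8\Delta(A_e+\kappa r_e+\omega_e). \tag{6}$$

*Step 2: the expected radius controls the unobserved gap.* At the final radius both (4) and (5) hold. Minimizing over $u$ and using $\|\bar c-x_e\|\le r_e$ gives

$$h^e(a_{e+1})+q\|a_{e+1}-x_e\|\le\varphi_e(2p)+qr_e+6\omega_e\qquad(0\le q\le\kappa). \tag{7}$$

Take $q=\kappa$. Since $\varphi_e$ is nondecreasing,

$$A_{e+1}\le\varphi_e(\kappa)+\kappa r_e+\kappa Z_e+7\omega_e. \tag{8}$$

Next take $q=4p\le\kappa$. On the event $p=p_j$, inequality (7) yields

$$\varphi_e(4p_j)-\varphi_e(2p_j)\le4p_jr_e+6\omega_e\le2\kappa\pi_jr_e+6\omega_e .$$

Both $\varphi_e$ and $\omega_e$ are determined before $p$ is drawn. Take the conditional expectation on each event $p=p_j$ and sum over $j$. The left side telescopes, with $4p_1=\kappa$ and $\varphi_e(2p_J)\le2p_J\le1/T$. Hence

$$\mathbb E\,\varphi_e(\kappa)\le2\kappa\,\mathbb E\,r_e+7J\omega_e. \tag{9}$$

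*Step 3: the chasing cost controls the radius.* Suppose $r_e>2^{-J}$. The test failed at radius $r_e/2$, so $\psi_e>r_e/2$ on $K(x_e,r_e/4)$. Either $x_{e+1}$ lies in this set, or it is more than $r_e/4$ away from $x_e$. Including the case $r_e=2^{-J}$, we get

$$r_e\le4Z_e+1/T. \tag{10}$$

*Step 4: the chasing cost is small.* The function $\ell^-$ is $1$-Lipschitz, so $\psi_e(x_{e+1})\le\psi_e(\tilde x_{e+1})$. Projection does not increase distances. Therefore Theorem 4 bounds $\sum_eZ_e$.

Let $u^e$ be the point $u_t$ with the smallest $h_t(u_t)$ in epoch $e$. This choice is deterministic, and $\sum_eh^e(u^e)\le H/\Delta+\sum_ev_e$. By (4),

$$\psi_e(u^e)\le\frac{h^e(u^e)+2v_e}{p}.$$

Moreover, $\mathbb E[1/p]=\sum_j\pi_j/p_j\le4J/\kappa$. It follows that

$$\kappa\,\mathbb E\sum_eZ_e\le(d+1)\Big(2\kappa Q+4J\big(H/\Delta+6V_T^f\big)\Big). \tag{11}$$

*Step 5: conclusion.* Sum (6) over the epochs, and apply $A_1\le1$ and (8)–(11). This gives

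$$R_T\le Cd\big(\Delta\kappa Q+JH+\Delta J(1+V^f_T)\big).$$

The first claim follows from $\Delta\le Cdm\ln^3T$.

For the second claim we use Lemma 1. If $M_\nu^{2+\nu}=P/V$, the minimizers give $H=0$ and $Q/m^{1+\nu}\le2VM_\nu$. If $M_\nu^{3+\nu}=T/V$, blocks of length $m$ give $H\le2mV$ and $Q/m^{1+\nu}\le1+VM_\nu$. ∎

**Remark:** For $d\ge1+\ln T$, Theorems 3 and 5 identify $VM_\nu$ as the minimax regret, up to the factor $d^2\ln^4T$. Thus $M_\nu$ is the price of seeing a gradient instead of the whole loss. When $P\le V^{1/3}T^{2/3}$, the Lipschitz rate is $\sqrt{PV}$ and the horizon enters only through logarithms. The upper bound needs only *one* short path through the minimizers, whereas the lower bound uses losses with unique minimizers.

## 3. Dimension-Free Optimal Dynamic Regret with True and Noisy Gradient

We now turn to the class for which Yang et al. (2016) proved their $O(P)$ bound. We allow noise, and we require bounds that do not depend on $d$.

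**Assumption 2.** Each $f_t$ is convex on $\mathbb R^d$ with a $1$-Lipschitz gradient that vanishes at some point of $\Omega$. The learner observes $\hat g_t=\nabla f_t(w_t)+\epsilon_t$. Given the past, $\epsilon_t$ has mean zero and second moment at most $\sigma^2$, where $0\le\sigma\le1$.

We call the noise *bounded* if $\|\epsilon_t\|\le\sigma$ always. On $\Omega$, the assumption implies

$$\|\nabla f_t(w)\|^2\le2h_t(w),\qquad h_t(w)\le\tfrac12. \tag{12}$$

Define

$$S=\min\{P,V\}+\sigma^2T,\qquad\Phi=\min\big\{\sqrt{PS},\ (VTS)^{1/3}\big\}.$$

### 3.1 A Lower Bound for Every Noise Level

**Theorem 8 (lower bound).** *Let $\Omega$ be a ball of diameter $1$ in dimension $d\ge129\,T^{5/3}$. For every policy there are losses in $\mathcal V(P,V)$ and bounded i.i.d. noise, satisfying Assumption 2, such that $R_T\ge c\,\Phi$.*

The first part of the proof is a testing argument of the kind used by Besbes et al. (2015). The second adapts the smoothed maximum of Guzmán and Nemirovski (2015), so that restarting the instance costs little functional variation.

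*Proof.* **Case 1: $\sigma^2T\ge\min\{P,V\}$.** Set

$$s=\frac1\pi\min\big\{\sigma\sqrt{P/T},\ (\sigma^2V/T)^{1/3}\big\},\qquad b=\Big\lfloor\frac{\sigma^2}{\pi^2s^2}\Big\rfloor+1 .$$

On each block of $b$ rounds use $\frac s2\|w\mp e_1/2\|^2$, with a fresh fair sign. There are at most $T\pi^2s^2/\sigma^2$ switches. Each uses path variation $1$ and functional variation $s/2$, so both budgets hold.

Let the noise lie along $e_1$, with density $\chi(\zeta)=\sigma^{-1}\cos^2(\pi\zeta/(2\sigma))$ on $[-\sigma,\sigma]$. Under the two signs, the laws of $\hat g_t-sw_t$ differ by a shift of length $s$. We have

$$\|\sqrt{\chi(\cdot-s)}-\sqrt\chi\|_{L^2}^2\le s^2\|(\sqrt\chi)'\|_{L^2}^2=\frac{\pi^2s^2}{4\sigma^2}.$$

This squared Hellinger distance is subadditive over independent samples, and its square root bounds the total variation distance. For $b-1$ samples the latter is therefore at most $1/2$.

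In every round, with probability at least $1/4$, the learner's first coordinate is zero or has the wrong sign. This costs at least $s/8$. Hence $R_T\ge sT/32\ge c\,\Phi$, because $S\le2\sigma^2T$.

**Case 2: $\sigma^2T<\min\{P,V\}$.** Use no noise. If $P\le V$, then $\Phi\le\sqrt2P$ and Proposition 2 applies. Otherwise $\Phi\le\sqrt2\,VM_0$. Set

$$m=\lfloor M_0\rfloor,\qquad\delta=\tfrac12m^{-3/2},\qquad\mu=\delta/12 .$$

We again work on $\mathbb B$ and rescale at the end.

An episode has $m$ rounds. At its start, draw distinct coordinates $i_1,\dots,i_m$ uniformly at random, and let

$$\beta=\sum_{l=1}^m(2m-l)\,\delta\,e_{i_l}\in\mathbb B,\qquad F_\beta(w)=\|w-\beta\|_\infty .$$

The loss is $\mu F_\beta^\mu$. By (M1), it satisfies Assumption 2 and has the unique minimizer $\beta$.

Let $\beta^j$ consist of the first $j$ terms of $\beta$. Consider the shadow run in which round $j$ of the episode is answered using $\beta^j$. Given earlier episodes and the learner's seed, its $j$-th query $w_j$ depends only on $i_1,\dots,i_{j-1}$. At most $16/\delta^2=64m^3$ coordinates of $w_j$ exceed $\delta/4$ in absolute value. So, with probability at least $1-64m^5/(d-m)\ge1/2$,

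$$|(w_j)_{i_l}|\le\delta/4\qquad\text{for all }1\le j\le l\le m.$$

Suppose this event holds, and let $\|w-w_j\|<\delta/4=3\mu$. Coordinate $i_j$ contributes more than $\beta_{i_j}-\delta/2$ to both $F_\beta(w)$ and $F_{\beta^j}(w)$. Each coordinate $i_l$ with $l>j$ contributes less than this to both. The two functions therefore agree at $w$.

By (M4) and induction, the real run equals the shadow run. By (M3), $F_\beta^\mu(w_j)\ge m\delta-\delta/4-\mu/2\ge m\delta/2$. The expected regret of the episode is thus at least

$$\frac12\cdot m\cdot\mu\cdot\frac{m\delta}2=\frac1{192m}.$$

By (M2), redrawing $\beta$ changes the loss by at most $2m\delta\mu\le m^{-2}$. After rescaling, it moves the minimizer by at most $1$. So $K=\lfloor Vm^2\rfloor$ episodes, followed by a fixed loss, fit the horizon and both budgets. They give $R_T\ge cK/m\ge c\,VM_0$. ∎

**Remark:** The instance of Case 2 has gradient variation $V_T^g=O(K/m^3)$, path variation at most $K$, and regret $\Omega(K/m)$. Taking $K\ge m^3$ shows that $O(\sqrt{(1+V_T^g)(1+V_T^p)})$ is unattainable with one gradient per round. The rate $\sqrt{PV}$ therefore cannot be derived from such a bound by comparing $V^g_T$ with $V_T^f$.

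### 3.2 Online Learning with Unknown Budgets

Adaptive gradient descent has dynamic regret of order $\sqrt{P\sum_t\|\hat g_t\|^2}$, and a pool of step sizes removes the need to know $P$ (Zhang, Lu and Zhou, 2018). We add one more expert to the pool: a gradient step from the point just played.

Competing with this expert forces $\mathbb E\sum_t\|G_t\|^2=O(V+\sigma^2T)$ for a suitable surrogate gradient $G_t$, because the total descent is limited by the functional variation. The expert weights play the role of the line search in accelerated methods (Nesterov et al., 2021; see also Allen-Zhu and Orecchia, 2017). A threshold $\tau$ handles the boundary of $\Omega$.

> **Algorithm 2.** Input: $\tau\in[0,\infty]$. Let $J=\lceil\log_2T\rceil$ and $\Gamma_0=1$. Choose any $z_1^0,\dots,z_1^J\in\Omega$ and $\alpha_1^0,\dots,\alpha_1^{J-1}\in[0,1]$. In round $t$:
> 1. Set $y_t^J=z_t^J$ and $y_t^i=\alpha_t^iz_t^i+(1-\alpha_t^i)y_t^{i+1}$ for $i=J-1,\dots,0$. Play $w_t=y_t^0$ and observe $\hat g_t$.
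> 2. Set $z_{t+1}^0=\Pi_\Omega[w_t-\hat g_t]$ and $q_t=w_t-z_{t+1}^0$.
> 3. Set $G_t=\hat g_t$ if $\|\hat g_t\|\le8(\|q_t\|+\tau)$, and $G_t=q_t$ otherwise. Set $\Gamma_t=\Gamma_{t-1}+\|G_t\|^2$.
> 4. For $1\le i\le J$, set $z_{t+1}^i=\Pi_\Omega\big[z_t^i-2^iG_t/\sqrt{\Gamma_t}\big]$.
> 5. For $0\le i<J$, set $\alpha_{t+1}^i=\Pi_{[0,1]}\big[\alpha_t^i-\langle G_t,z_t^i-y_t^{i+1}\rangle/\sqrt{\Gamma_t}\big]$.

**Theorem 9 (upper bound).** *Suppose Assumption 2 holds, and let $\Lambda_\tau=\sum_t\mathbb E\big[\|\epsilon_t\|^2\mathbf 1\{\|\epsilon_t\|>\tau\}\big]$. For every sequence $u_1,\dots,u_T\in\Omega$, Algorithm 2 satisfies*

$$R_T\le C\Big(H+\Lambda_\tau+\sqrt{Q\big(\min\{Q,\ 1+V_T^f+\tau^2T\}+\sigma^2T\big)}\Big). \tag{13}$$

*For bounded noise, the choice $\tau=\sigma$ gives $R_T\le C\Phi$ on $\mathcal V(P,V)$ for all $P$ and $V$ simultaneously. For general noise, the same bound holds with a choice $\tau\in\{0,\infty\}$ determined by $P,V,T,\sigma$.*

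We need two lemmas. The first is a standard estimate for linear losses, proved in the Appendix.

**Lemma 10.** *On every sample path,*

$$\sum_t\langle G_t,w_t-z_t^0\rangle\le2\sqrt{\Gamma_T},\qquad\sum_t\langle G_t,w_t-u_t\rangle\le7\sqrt{Q\,\Gamma_T}.$$

**Lemma 11.** *For every $t$ and $u\in\Omega$,*

$$h_t(z_{t+1}^0)+\tfrac14\|q_t\|^2\le h_t(u)+\langle G_t-\epsilon_t,w_t-u\rangle+\|\epsilon_t\|^2, \tag{14}$$

$$\tfrac12h_t(w_t)\le h_t(u)+\langle G_t-\epsilon_t,w_t-u\rangle+\tfrac14\|\epsilon_t\|^2\mathbf 1\{\|\epsilon_t\|>\tau\}. \tag{15}$$

*Proof.* Drop the index $t$, and write $g=\nabla f(w)$ and $w^+=w-q$. The optimality condition for the projection gives

$$\langle\hat g,w^+-u\rangle\le\langle q,w^+-u\rangle=\langle q,w-u\rangle-\|q\|^2.$$

Taking $u=w$ shows that $\langle\hat g,q\rangle\ge\|q\|^2$. So, for either value of $G$,

$$\langle\hat g,w^+-u\rangle\le\langle G,w-u\rangle-\|q\|^2. \tag{16}$$

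Smoothness and convexity give $h(w^+)\le h(u)+\langle g,w^+-u\rangle+\frac12\|q\|^2$. Substitute $g=\hat g-\epsilon$, apply (16), and use $\langle\epsilon,q\rangle\le\|\epsilon\|^2+\frac14\|q\|^2$. This proves (14).

Convexity gives $h(w)\le h(u)+\langle\hat g-\epsilon,w-u\rangle$, which proves (15) when $G=\hat g$. Otherwise, both $\|q\|$ and $\tau$ are smaller than $\|\hat g\|/8$. Then (16) gives

$$\langle\hat g,w-u\rangle\le\langle G,w-u\rangle+\|\hat g\|^2/8.$$

If $\|\epsilon\|\le\tau$, then $\|\hat g\|\le\frac87\|g\|$, and (12) gives $\|\hat g\|^2/8\le h(w)/2$. If $\|\epsilon\|>\tau$, use

$$\|\hat g\|^2/8\le(\|g\|^2+\|\epsilon\|^2)/4\le h(w)/2+\|\epsilon\|^2/4.$$

In both cases (15) follows. ∎

*Proof of Theorem 9.* Let $\Gamma=\mathbb E\,\Gamma_T$. The inner products with $\epsilon_t$ in Lemma 11 have mean zero whenever $u$ is determined before $\epsilon_t$ is drawn. Sum (15) with $u=u_t$. By Lemma 10 and Jensen's inequality,

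$$R_T\le2H+\tfrac12\Lambda_\tau+14\sqrt{Q\,\Gamma}. \tag{17}$$

We bound $\Gamma$ in two ways. First, $\|G_t\|\le\|\hat g_t\|$, so (12) gives $\Gamma\le1+2R_T+\sigma^2T$. Substituting this in (17) and solving for $R_T$ yields

$$R_T\le C\big(H+\Lambda_\tau+Q+\sigma\sqrt{QT}\big). \tag{18}$$

Second, by (1) and (12), $\sum_t\big(h_t(z_t^0)-h_t(z_{t+1}^0)\big)\le\frac12+2V_T^f$. Sum (14) with $u=z_t^0$ and apply Lemma 10 to obtain

$$\tfrac14\,\mathbb E\sum_t\|q_t\|^2\le\tfrac12+2V_T^f+2\sqrt\Gamma+\sigma^2T.$$

Since $\|G_t\|^2\le128(\|q_t\|^2+\tau^2)$, solving for $\Gamma$ gives

$$\Gamma\le C\big(1+V_T^f+(\sigma^2+\tau^2)T\big).$$

Together with (17) and (18), this proves (13).

It remains to choose the comparator. Let $Q_0=(VT)^{2/3}S^{-1/3}$ and $\bar Q=\min\{P,Q_0\}$. Then $\Phi=\sqrt{\bar QS}$, and $Q_0\ge1$ because $S\le2T$. If $P\le Q_0$, take the minimizers. Otherwise, apply Lemma 1 with $b=\lceil T/Q_0\rceil$. In both cases $Q\le2\bar Q$ and $H\le4\Phi$.

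For bounded noise and $\tau=\sigma$, we have $\Lambda_\tau=0$, and (13) gives $R_T\le C\Phi$. For general noise there are two cases.

- If $\sigma^2T\le\bar Q$, take $\tau=0$ and use $\Lambda_0\le\sigma^2T\le\sigma\sqrt{\bar QT}\le\Phi$.
- If $\sigma^2T>\bar Q$, take $\tau=\infty$ and use (18), with $\Lambda_\infty=0$ and $\bar Q\le\sigma\sqrt{\bar QT}\le\Phi$. ∎

**Remark:** The formula $\Phi$ contains the earlier rates as extreme cases. For $\sigma=0$ and $P\le V$, it is the rate $P$ of Yang et al. For $\sigma=1$, it has the order of the smaller of their $\sqrt{PT}$ and the $V^{1/3}T^{2/3}$ of Besbes et al. The product rate $\sqrt{PV}$ holds throughout the range $\sigma^2T\le V\le P\le V^{1/3}T^{2/3}$. Noise leaves the order of the regret unchanged as long as $\sigma^2T\le\min\{P,V\}$.

## 4. Conclusions

We have determined how path variation and functional variation interact under gradient feedback. When gradients are accurate, the optimal regret can be polynomially smaller than under either budget alone, yet polynomially larger than with full information. For smooth losses with vanishing gradients, the dimension-free characterization is exact up to universal constants.

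The nonsmooth result is less complete. Algorithm 1 needs exact subgradients and a tuned parameter $m$. It also uses exact centroid and chasing computations, whose cost we have not analyzed. Its bound is tight only for $V\le P$, in dimension at least logarithmic in $T$, and up to the factor $d^2\ln^4T$. We leave open whether $\Phi$ is also the rate for Lipschitz losses under noise, up to such factors, and whether it can be attained there without knowing the budgets.

## Appendix A. Proof of Lemma 6

The walk ends either at $y=c$ or with $\langle g,c-a\rangle>\kappa\|c-a\|$. Since $c-y$ is a nonnegative multiple of $c-a$, the first claim follows.

Let $y_0=a$, and let $y_1,\dots,y_k$ be the points played, in rounds $t_1,\dots,t_k$. Put $B=h(a)+\kappa\|c-a\|+v$. For $i<k$ the walk did not stop, so convexity gives

$$h_{t_i}(y_i)\le h_{t_i}(y_{i-1})+\kappa\|y_i-y_{i-1}\|.$$

Chain these inequalities, adding the change of the loss between rounds. For every $i<k$, both $h_{t_i}(y_i)$ and $h_{t_{i+1}}(y_i)$ are at most $B$.

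Now consider the last point. If $k=1$, then $\|y_1-a\|\le(1+1/m)^{1-L}\le1/T$, so it costs at most $B+1/T$.

If $k\ge2$, then $y_k-y_{k-1}=(y_{k-1}-a)/m$. Hence $y'=2y_{k-1}-y_k$ lies on the segment $[a,c]$, and $\delta:=\|y_k-y_{k-1}\|\le\|c-a\|/m$. Let $t=t_k$ and $g'\in\partial f_t(y')$. By convexity and Assumption 1,

$$h_t(y_k)-2h_t(y_{k-1})+h_t(y')\le\langle g-g',y_k-y_{k-1}\rangle\le4\delta^{1+\nu}\le4m\kappa\|c-a\|.$$

Since $h_t(y')\ge0$, we get $h_t(y_k)\le2B+4mB\le6mB$. The whole walk costs at most $(L+6m)B+1/T$, and $m\le L$. ∎

## Appendix B. Proof of Lemma 7

Let $t$ be the round in which $y_k$ is played. By convexity and Lemma 6, for all $u\in\Omega$,

$$h(u)+v\ge h_t(y_k)+\langle g_k,u-y_k\rangle\ge h(y_k)-v+\kappa\|c_k-y_k\|+\langle g_k,u-c_k\rangle .$$

Average with the weights $\lambda_k$ and apply Jensen's inequality. This gives (4) with $\bar c=\sum_k\lambda_kc_k$.

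Next we show that

$$\min_{K_1}\ell\ge-2r/T. \tag{19}$$

This is immediate if some $g_k$ is zero. Otherwise we use Grünbaum's theorem (1960): a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Thus $\operatorname{vol}K_{n+1}<T^{-d}\operatorname{vol}K_1$.

For any $u\in K_1$, the set $(1-1/T)u+K_1/T$ therefore contains a point $u'\notin K_{n+1}$. For some $k$ we have $\langle g_k,u'-c_k\rangle>0$, and hence $\langle g_k,u-c_k\rangle\ge-2r/T$. The minimax theorem now gives (19).

Inequality (19) proves (5) on $K_1$, and so on all of $\Omega$ if $r=1$. Otherwise, pick $x'\in K(x,r/2)$ with $\ell(x')\le pr$, and let $u\in\Omega\setminus K_1$. The segment from $x'$ to $u$ contains a point $u''$ with $\|u''-x\|=r$. Then $\|u''-x'\|\ge r/2$, and

$$\|u-u''\|=\|u-x'\|-\|u''-x'\|\le\|u-x\|\le1.$$

Since $\ell$ is affine,

$$\ell(u)=\ell(u'')+\frac{\|u-u''\|}{\|u''-x'\|}\big(\ell(u'')-\ell(x')\big)\ge-\frac{2r}T-\Big(2p+\frac4T\Big)\|u-x\| .$$

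This proves (5). ∎

## Appendix C. Proof of Lemma 10

Consider projected gradient descent on a convex set of diameter at most $1$. Let the gradients $\gamma_t$ satisfy $\|\gamma_t\|\le\|G_t\|$, and let the steps be $\eta_t=\rho/\sqrt{\Gamma_t}$. Then

$$\langle\gamma_t,z_t-u_t\rangle\le\frac{\|z_t-u_t\|^2-\|z_{t+1}-u_t\|^2}{2\eta_t}+\frac{\eta_t}2\|G_t\|^2 .$$

We have $\|z_{t+1}-u_{t+1}\|^2-\|z_{t+1}-u_t\|^2\le2\|u_{t+1}-u_t\|$. Also, $\eta_t$ is nonincreasing and $\sum_t\|G_t\|^2/\sqrt{\Gamma_t}\le2\sqrt{\Gamma_T}$. Summation by parts gives

$$\sum_t\langle\gamma_t,z_t-u_t\rangle\le(Q/\rho+\rho)\sqrt{\Gamma_T}. \tag{20}$$

Apply (20) to $\alpha^i_t$, with $\rho=1$ and the constant comparators $1$ and $0$. This shows that both $\sum_t\langle G_t,y_t^i-z_t^i\rangle$ and $\sum_t\langle G_t,y_t^i-y_t^{i+1}\rangle$ are at most $2\sqrt{\Gamma_T}$. Consequently,

$$\sum_t\langle G_t,w_t-z_t^i\rangle\le2(i+1)\sqrt{\Gamma_T}\qquad(0\le i\le J).$$

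The case $i=0$ is the first claim. For the second, note that $1\le Q\le T$, and choose $i\in\{1,\dots,J\}$ with $\sqrt Q\le2^i\le2\sqrt Q$. Add (20) for $z^i_t$ and use $i+1\le2^i$:

$$\sum_t\langle G_t,w_t-u_t\rangle\le\big(2(i+1)+Q/2^i+2^i\big)\sqrt{\Gamma_T}\le7\sqrt{Q\,\Gamma_T}.\qquad∎$$
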